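\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fx}{\mathfrak x}
\newcommand{\fy}{\mathfrak y}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Tangency Arcs \& Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the tangency arcs issuing from a symmetric critical point of a generic function on $d\times d$ matrices invariant under simultaneous permutation of rows and columns. For $d$ prime to $6$, four derivatives determine the arcs, and their complex directions correspond equivariantly to subsets, even graphs and flows modulo~$3$. Without any congruence condition, we find all admissible isotropy groups containing $S_{d-m}$, $m\le d/100$, and show that the largest generic number of arcs is $3^{(1+o(1))d^2/2}$. For large $d$, any given finite group, the trivial group included, is generically the isotropy group of $2^{\Omega(d^2/\log^2d)}$ real arcs.
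\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let a finite group $G$ act orthogonally on a Euclidean space $V$, and let $f$ be a smooth invariant function with a critical point fixed by $G$. The critical points of $f$ on small spheres about this point sweep out curves, called tangency arcs. Arjevani \cite{A} proposed the isotropy of these curves as an explanation for the symmetry observed at critical points of invariant optimization problems. His principal example is the diagonal action of $S_d$ on the space $M(d,d)$ of real matrices, which arises for two-layer networks and for tensor decomposition.

Three questions are basic to this approach: how many derivatives of $f$ determine the arcs, how many arcs there are, and which isotropy groups they have. We address all three for $(M(d,d),S_d)$ by labelling arcs with graphs. The labels come from the equation $P(w^{\circ p})=w$, where $P$ is an orthogonal projection, $p\in\{2,3\}$, and the power is taken entrywise. Modulo $p$ the power is the Frobenius map, and this allows the equation to be solved completely.

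\section{Main results: the symmetry of tangency arcs}
This section gives an overview. The formal statements are in Section~\ref{sec:mat}.

We place the critical point at the origin and work with germs of smooth invariant functions satisfying $f(0)=0$ and $\nabla f(0)=0$, topologized by convergence of Taylor coefficients. A property is \emph{generic} if it holds on an open dense set. Such a property is also generic in the Whitney $C^\infty$ topology.

\begin{definition}
The \emph{tangency set} of $f$ is
\[\mho(f)=\{x : \nabla f(x)=\eta x\text{ for some }\eta\in\RR\}.\]
For $x\ne0$ we call $\eta$ the \emph{multiplier}. A \emph{tangency arc} is a continuous $\gamma:[0,\epsilon)\to\mho(f)$ vanishing exactly at $t=0$. It has \emph{isotropy} $H$ if $G_{\gamma(t)}=H$ for all small $t>0$.

Let $\nu(f)$ be the largest number of arcs that pairwise meet only at the origin, and $\nu_H(f)$ the same number for arcs of isotropy $H$. A subgroup $H$ is \emph{admissible} if $\nu_H>0$ on a nonempty open set of germs, and \emph{forced} if $\nu_H>0$ generically. The germ $f$ is \emph{$r$-determined} if all germs with its $r$-jet have equivariantly isotopic tangency sets near the origin.
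\end{definition}

For $(\RR^d,S_d)$ the admissible groups are the stabilizers of subsets \cite{FR,AF,A}. For $(M(d,d),S_d)$, the main theorem of \cite{A} states informally that generic germs are finitely determined, that the number of arcs is exponential in the dimension, and that the groups
\begin{equation}\label{six}
S_d,\quad S_{d-1},\quad S_{d-2},\quad S_{d-2}\times\ZZ_2,\quad S_{d-3}\times\ZZ_3,\quad S_{d-4}\times\ZZ_4
\end{equation}
are admissible. Determinacy is derived there from a degree bound of order $d^4$ for generating invariants, and the classification is deferred to a sequel. It is further stated in \cite{Ahid} that maximal isotropy groups are forced, and \cite{A26} gives examples reaching submaximal ones. Submaximal branches have long been known in bifurcation theory \cite{FR,F}, and \cite{Mat} has machine computations for individual symmetric groups. We know of no earlier classification for $(M(d,d),S_d)$.

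Throughout, graphs are simple and have vertex set $[d]$. An \emph{oriented graph} is a graph with a direction on each edge.

\begin{thm*}[informal; Theorem~\ref{thm:class}]
If $d$ is prime to $6$, generic germs are $4$-determined. The initial directions of the arcs are the real members of a finite $S_d$-set of complex directions. This set is isomorphic to the disjoint union of four fixed points, three copies of the nontrivial subsets of $[d]$, the nontrivial graphs with even degrees, and the nonempty oriented graphs whose in- and out-degrees agree modulo~$3$.
\end{thm*}

For large isotropy groups, which are the focus of \cite{A}, we obtain the full answer over $\RR$ with no congruence condition. Let $S_{d-m}$ denote the pointwise stabilizer of $[m]$.

\begin{thm*}[informal; Theorem~\ref{thm:large}]
Let $m\le d/100$. A group containing $S_{d-m}$ is admissible if and only if it is the stabilizer of a subset of $[m]$, or of a graph or oriented graph whose edges lie in $[m]$.
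\end{thm*}

The groups (\ref{six}) come from the empty set, a point, an arrow, an edge, a directed triangle and a directed square. The theorem also excludes groups. For instance, let $V_4$ be the normal Klein subgroup of $S_4$. Then $V_4\times S_{d-4}$ is the isotropy group of a matrix giving distinct weights to the three perfect matchings of $[4]$. It is not admissible for $d\ge400$, since every subset, graph or oriented graph on $[4]$ fixed by $V_4$ has further symmetries.

\begin{thm*}[informal; Theorems~\ref{thm:count} and~\ref{thm:forced}]
Generically $\nu(f)\le14\cdot3^{\binom d2}$, and the exponent is asymptotically attained on an open set. For every finite group $K$ and all large $d$, some subgroup $H\cong K$ is forced, and generically
\[\log_2\nu_H(f)\ge\Big(\frac{d}{16|K|\log_2d}\Big)^2.\]
\end{thm*}

In particular, genericity alone gives no lower bound on the symmetry of an arc.

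The results have three limitations. The first theorem does not cover $d$ divisible by $2$ or $3$, and it does not say which complex directions are real. The generic lower and upper bounds on $\log\nu(f)$ differ by a factor of order $\log^2d$. All statements are local, so we do not decide whether an arc, when continued, meets another critical point of $f$.

\section{Applications}
The following consequences use results proved in Sections~\ref{sec:tan} and~\ref{sec:mat}, and are not needed there.

\subsection{Asymmetric critical points}
Critical points found numerically in invariant problems tend to be symmetric; see \cite{Sch} for experiments and a proposed explanation. Nevertheless, a quadratic term suffices to produce many asymmetric ones.

\begin{cor}
For large $d$ and a generic $(M(d,d),S_d)$-invariant germ $f$, and for every neighborhood $U$ of the origin, there is an open interval of $\eta$ for which $f-\frac\eta2\|\cdot\|^2$ has $2^{\Omega(d^2/\log^2d)}$ critical points in $U$ with trivial isotropy.
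\end{cor}
\begin{proof}
Take $K=1$ in Theorem~\ref{thm:forced}. The multipliers of its arcs are $\eta_0+\lambda t^2+O(t^3)$ with a common $\eta_0$ and with $\lambda\neq0$. At least half of the arcs share the sign of $\lambda$. Each of these attains, inside $U$, every multiplier close enough to $\eta_0$ on that side.
\end{proof}

\subsection{Regular and strongly regular graphs}
\begin{cor}
Let $d\ge5$ be odd. The automorphism group of a regular graph on $[d]$ is admissible, and that of a strongly regular graph is forced.
\end{cor}
\begin{proof}
The group $S_d$ is forced by Proposition~\ref{prop:sat}(1), so assume the graph is neither empty nor complete. Let $W\in\fy$ be its adjacency matrix with the mean subtracted off the diagonal. The off-diagonal entries take two values, so their squares are an affine function of the entries. Thus $W/\|W\|$ is a direction of $\sum w_{ij}^3$. It is nondegenerate by Proposition~\ref{prop:sat}(2) and Lemma~\ref{lem:real}, and so persists under perturbation.

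If the graph is strongly regular, $W^2$ is a combination of $W$, $I$ and $\one\one^\top$. By Lemma~\ref{lem:inv}, $W/\|W\|$ is then a direction of every invariant cubic. It is generically nondegenerate by Lemma~\ref{lem:sat}. Now apply Lemmas~\ref{lem:red} and~\ref{lem:split}.
\end{proof}

\subsection{Independent permutations of rows and columns}
\begin{cor}
For odd $k,d\ge3$, generic $(M(k,d),S_k\times S_d)$-invariant germs are $3$-determined. Their complex directions correspond equivariantly to two fixed points, the nonempty proper subsets of $[k]$ and of $[d]$, and the nonconstant $k\times d$ matrices over $\FF_2$ whose row and column sums are all equal.
\end{cor}
\begin{proof}
The irreducible summands are the trivial representation, the two standard representations, and their tensor product $E$. The first three are covered by the proof of Proposition~\ref{prop:sat}(1). The projection onto the sum of $E$ and the constant matrices has denominator $kd$. Its image modulo $2$ is spanned by the all-ones matrix and the matrices with zero row and column sums. Apply Corollary~\ref{cor:lift} and Lemmas~\ref{lem:red}, \ref{lem:split}, \ref{lem:real} and~\ref{lem:sat}.
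\end{proof}

\section{The tangency set}\label{sec:tan}
\subsection{Preliminaries}
We assume that the irreducible summands of $V$ are absolutely irreducible, as holds for products of symmetric groups. The fixed space of $L\le G$ is $V^L$. Entrywise products and powers are denoted by $\circ$, and $\ip{\cdot,\cdot}$ is extended bilinearly over $\CC$. A solution of a square system is \emph{simple} if the Jacobian there is invertible. We use two standard facts.

\smallskip\noindent\textbf{(B)} The zero set of $n$ forms of degree $p$ in $\mathbb P^n(\CC)$ has at most $p^n$ irreducible components. If it is finite, it has $p^n$ points counted with multiplicity \cite[\S8.4 and Example~12.3.1]{Ful}. Hence an affine system of $n$ equations of degree $p$ in $n$ unknowns has $p^n$ distinct simple solutions if and only if it has no solution at infinity and all its solutions are simple.

\smallskip\noindent\textbf{(M)} For a smooth germ $F:(\RR^n,0)\to(\RR^n,0)$ let $\mu(F)=\dim\RR[[x]]/(F)$. By Nakayama's lemma, $\mu(F)\le M$ if and only if $(F)+(x)^{M+1}$ has codimension at most $M$. This is a Zariski open condition on a finite jet. If it holds and $F_s$ is a smooth family with $F_0=F$, then for all small $s$ the map $F_s$ has at most $M$ zeros in a fixed neighborhood of the origin. This is \cite[Chapter~VII, \S2]{GG} applied to $(x,s)\mapsto(F_s(x),s)$.

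\subsection{Leading forms and determinacy}
This subsection adapts the usual Lyapunov--Schmidt reduction and polar blow-up; compare \cite{F} and \cite[\S4.3]{A}.

Let $A=\nabla^2f(0)$ and let $f_j$ be the Taylor term of degree $j$. Let $E$ be an eigenspace of $A$, with eigenvalue $\eta_0$ and orthogonal projection $\Pi$. If $E$ carries a nonzero invariant cubic, put $p=2$ and $\varphi_E=f_3|_E$. Otherwise $\nabla f_3(E)\subseteq E^\perp$, and we put $p=3$ and
\[\varphi_E(e)=f_4(e)-\tfrac12\ip{(A-\eta_0)^{-1}\nabla f_3(e),\nabla f_3(e)},\]
with the inverse taken on $E^\perp$. We call $\varphi_E$ the \emph{leading form}. It is invariant of degree $p+1$.

A \emph{direction} of a form $\varphi$ on $E$ is a unit vector $u$ with $\nabla\varphi(u)=\lambda u$ for some $\lambda$. A direction $u\in E^L$ is \emph{nondegenerate in $E^L$} if $\nabla^2\varphi(u)-\lambda$ is invertible on $E^L\cap u^\perp$. When $L=1$ we just say nondegenerate. A direction nondegenerate in $E^L$ is nondegenerate in the subspace $E^{G_u}$. By the implicit function theorem it therefore persists, with the same isotropy, under small invariant perturbations of $\varphi$.

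\begin{lemma}\label{lem:red}
Let $L\le G$.
\begin{enumerate}
\item A direction $u$ of $\varphi_E$ that is nondegenerate in $E^L$ gives a smooth tangency arc $\gamma_u(t)=tu+O(t^2)$ with isotropy $G_u$ and multiplier $\eta_0+\lambda t^{p-1}+O(t^p)$.
\item Suppose that for every eigenspace $E$, all directions in $E^L$ are nondegenerate in $E^L$. Then near the origin every nonzero point of $\mho(f)\cap V^L$ lies on one of these finitely many arcs.
\item If this holds for $L=1$, then $f$ is $4$-determined. It is $3$-determined if $p=2$ for every $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x=e+y\in E\oplus E^\perp$. Near $(x,\eta)=(0,\eta_0)$, the $E^\perp$-component of $\nabla f(x)=\eta x$ has a unique solution
\[y(e,\eta)=-(A-\eta)^{-1}(I-\Pi)\nabla f_3(e)+O(\|e\|^3),\]
which is smooth and equivariant. The remaining equation is $R(e,\eta)=(\eta-\eta_0)e$, where $R=\Pi\nabla f(e+y)-\eta_0e$. Substitution shows that $R(e,\eta)=O(\|e\|^p)$ and $R(e,\eta_0)=\nabla\varphi_E(e)+O(\|e\|^{p+1})$. Put $e=tu$ with $\|u\|=1$, and $\eta=\eta_0+t^{p-1}\lambda$. The equation becomes
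\[\Phi(u,\lambda,t):=t^{-p}R(tu,\eta_0+t^{p-1}\lambda)-\lambda u=0.\]
Here $\Phi$ is smooth and $\Phi(u,\lambda,0)=\nabla\varphi_E(u)-\lambda u$.

(1) The implicit function theorem in $E^L$ gives a locally unique solution curve, and hence $\gamma_u$. It also applies in $E^{G_u}$, so by uniqueness $G_u$ fixes the arc. No other element fixes $\gamma_u(t)$ for small $t>0$, since $\gamma_u(t)/t\to u$.

(2) Let $x_n\to0$ be nonzero points of $\mho(f)\cap V^L$ with multipliers $\eta_n$. Since $(A-\eta_n)x_n/\|x_n\|\to0$, a subsequence of $\eta_n$ tends to an eigenvalue $\eta_0$, and the reduction applies. The corresponding $\lambda_n$ are bounded because $R=O(\|e\|^p)$. A further subsequence of $(u_n,\lambda_n,t_n)$ therefore tends to a zero $(u,\lambda,0)$ of $\Phi$. By local uniqueness, the $x_n$ in this subsequence eventually lie on $\gamma_u$.

(3) Along a segment $f_s$, $s\in[0,1]$, of germs with the stated jet, $A$ and the leading forms are constant. The above argument holds with $s$ as a compact parameter. Parametrize the arcs by the radius $r$. The points $\gamma_{u,s}(r)/r$ lie in disjoint caps of the unit sphere. Extend their $s$-velocities by cutoff functions to vector fields on the sphere, average over $G$, and integrate in $s$. This gives an equivariant, radius-preserving isotopy.
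\end{proof}

Call $f$ \emph{split} if every eigenspace of $A$ is irreducible. Each eigenspace is then equivariantly isometric to a fixed model, by a map unique up to sign. No condition on forms used below depends on this sign.

\begin{lemma}\label{lem:split}
For each model, choose a nonempty open set of invariant forms of degree $p+1$. The split germs whose leading forms lie in the chosen sets form a nonempty open set. This set is dense if the chosen sets are dense.
\end{lemma}
\begin{proof}
Decompose the eigenspaces orthogonally into irreducibles. Adding to $f$ small multiples of the squared norms of the components makes $f$ split. An irreducible eigenspace cannot break up under an invariant perturbation, so being split is an open condition. Near a split germ the spectral projections vary continuously, and by Schur's lemma they identify the old and new eigenspaces isometrically up to scale. The leading forms thus depend continuously on the $4$-jet.

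Finally, let $\chi$ be an invariant form of degree $p+1$ on $E$. Adding $\chi(\Pi x)$ to $f$ adds $\chi$ to $\varphi_E$ and changes no other leading form.
\end{proof}

\subsection{Complex directions}
To an invariant form $\varphi$ of degree $p+1$ on $E$ we attach the complex system
\begin{equation}\label{sys}
\begin{cases}
\nabla\varphi(x)=\lambda x,\quad \ip{x,x}+\lambda^2=1,&p=2,\\
\nabla\varphi(x)=x,&p=3.
\end{cases}
\end{equation}
The solutions with $x=0$ are simple. There are two of them if $p=2$ and one if $p=3$. The other solutions are the \emph{complex directions} of $\varphi$; they are normalized tensor eigenvectors in the sense of \cite{CS}. The complex directions of $f$ are those of all its leading forms.

\begin{lemma}\label{lem:real}
Let $u\in E^L$ be a direction, with $\lambda\neq0$ if $p=3$. Then $(u,\lambda)/\sqrt{1+\lambda^2}$, respectively $u/\sqrt\lambda$, solves \eqref{sys}. It is a simple solution of the system on $E^L$ if and only if $u$ is nondegenerate in $E^L$. This assignment is an equivariant bijection from such directions onto the complex directions whose $x$ is proportional to a real vector.
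\end{lemma}
\begin{proof}
We use the principal square root. The first and last claims follow from homogeneity. On $u^\perp$ the Jacobian is a nonzero multiple of $\nabla^2\varphi(u)-\lambda$. By Euler's identity, the complementary block is multiplication by $2$ if $p=3$. If $p=2$, at the solution $(x,\lambda)$ it is
\[(\alpha x,\beta)\mapsto\big((\lambda\alpha-\beta)x,\ 2\ip{x,x}\alpha+2\lambda\beta\big),\]
which has determinant $2$.
\end{proof}

With $n=\dim E^L$, call $\varphi$ \emph{$L$-saturated} if \eqref{sys} on $E^L\otimes\CC$ has $2^{n+1}$ (for $p=2$) or $3^n$ (for $p=3$) distinct simple solutions. We omit $L$ when it is trivial. Counting by B\'ezout's theorem on fixed spaces, as in the next lemma, is also used in \cite{FR,A}.

\begin{lemma}\label{lem:sat}
If one invariant form on $E$ is $L$-saturated, then the $L$-saturated forms are open and dense. For each of them, all directions in $E^L$ are nondegenerate in $E^L$. For $H\supseteq L$, the number of complex directions with isotropy $H$ is the same for all of them. In particular, for $L=1$ their complex directions form isomorphic $G$-sets.
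\end{lemma}
\begin{proof}
By (B), saturation fails exactly when the homogenized system has a projective solution that lies at infinity or annihilates the Jacobian determinant. By elimination theory this is a Zariski closed condition on $\varphi$, which gives the first claim. If $p=3$, a direction with $\lambda=0$ would be a solution at infinity. Lemma~\ref{lem:real} therefore gives the second claim.

For $H\supseteq L$, the gradient preserves $E^H\subseteq E^L$. The system on $E^H$ thus has only simple solutions and none at infinity. By (B), the number of solutions fixed by $H$ depends only on $\dim E^H$. Downward induction on $H$ then determines the number with isotropy exactly $H$. When $L=1$, these numbers determine the $G$-set.
\end{proof}

\subsection{Lifting from characteristic $p$}
The difficulty is to exhibit a saturated form, because the invariant forms are too few for a Bertini argument. We imitate the construction of Teichm\"uller representatives.

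\begin{prop}\label{prop:lift}
Let $G$ act on $\RR^N$ by permutation matrices if $p=2$, and by signed permutation matrices if $p=3$. Let $Y$ be an invariant subspace whose orthogonal projection $P$ has rational entries with denominators prime to $p$. Then the system
\[P(y^{\circ p})=y,\qquad y\in Y\otimes\CC,\]
has exactly $p^{\dim Y}$ solutions. They are simple and form a $G$-set isomorphic to $P\FF_p^N$.
\end{prop}
\begin{proof}
Let $\mathcal R$ be the ring of $p$-adic integers, and consider $\theta(y)=P(y^{\circ p})$ on $\mathcal R^N$. If $y\equiv y'\pmod{p^j}$ with $j\ge1$, then $\theta(y)\equiv\theta(y')\pmod{p^{j+1}}$.

Let $z\in P\FF_p^N$. Since $z^{\circ p}=z=Pz$, the map $\theta$ sends the residue class of $z$ to itself, and it is a contraction there. Let $\tau(z)$ be its unique fixed point in this class. Then $\tau$ is injective, and it is equivariant by uniqueness. The Jacobian $pP\diag(y^{\circ(p-1)})-I$ is congruent to $-I$ and preserves $Y$, so each $\tau(z)$ is simple.

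The ranks of $P$ and $I-P$ sum to $N$ in every characteristic, and neither can increase on reduction. Hence $|P\FF_p^N|=p^{\dim Y}$. The coordinates of the $\tau(z)$ generate a finitely generated extension of $\mathbb Q$, which we embed in $\CC$. This gives $p^{\dim Y}$ distinct simple complex solutions, and by (B) there are no others.
\end{proof}

\begin{cor}\label{cor:lift}
In this setting, let $E=Y$ if $p=3$. If $p=2$, assume $\one\in Y$ and let $E=Y\cap\one^\perp$. Then a nonzero multiple of $\sum x_i^{p+1}$ is saturated on $E$. Its complex directions form a $G$-set isomorphic to $P\FF_3^N\setminus\{0\}$, respectively $P\FF_2^N\setminus\{0,\one\}$.
\end{cor}
\begin{proof}
For $p=3$ take $\frac14\sum x_i^4$. For $p=2$ take $\frac{\sqrt N}6\sum x_i^3$ and substitute $y=\frac{\sqrt N}2x+\frac{1-\lambda}2\one$. The components of $P(y^{\circ2})=y$ along $E$ and $\one$ become the two equations \eqref{sys}, and $x=0$ corresponds to $y\in\{0,\one\}$.
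\end{proof}

For Weyl groups, fixed loci of equivariant polynomial maps are compared with finite quotients of the root lattice in the theory of parking spaces \cite{ARR}. The product $P(x\circ y)$ defines a Norton algebra, and nilpotents in such algebras for $S_d$ are studied in \cite{BMW}.

\section{Tangency sets of $(M(d,d),S_d)$-invariant functions}\label{sec:mat}
\subsection{Preliminaries}
Let $d\ge4$ and $N=\binom d2$. Let $\mathbb S$ be the space of symmetric matrices with zero diagonal, and $\mathbb A$ the space of skew-symmetric matrices. We take $w_{ij}$, $i<j$, as orthonormal coordinates on each. Then $S_d$ acts on $\mathbb S$ by permutations and on $\mathbb A$ by signed permutations. Graphs are the points of $\mathbb S$ with entries in $\{0,1\}$, and oriented graphs are the points of $\mathbb A$ with entries in $\{0,\pm1\}$.

Write $s_i=\sum_jw_{ij}$, and let $\fy\subset\mathbb S$ and $\fx\subset\mathbb A$ be the subspaces where all $s_i$ vanish. These are the irreducible representations $V_{(d-2,2)}$ and $V_{(d-2,1,1)}$. With $\ft$ the trivial and $\fs$ the standard representation, we have \cite[\S5.5]{A}
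\[\mathbb S\cong\ft\oplus\fs\oplus\fy,\qquad\mathbb A\cong\fs\oplus\fx,\qquad M(d,d)\cong2\ft\oplus3\fs\oplus\fy\oplus\fx.\]
The projection onto $\fx$, respectively $\fy$, is $I-Q$, where
\begin{equation}\label{Q}
(Qw)_{ij}=\frac{s_i-s_j}d,\qquad\text{respectively}\qquad(Qw)_{ij}=\frac{s_i+s_j}{d-2}-\frac{\sum_ks_k}{(d-1)(d-2)}.
\end{equation}

\begin{lemma}\label{lem:inv}
The invariant cubics on $\fy$ are spanned by $\sum w_{ij}^3$ and $\tr W^3$. On $\fx$ there is no nonzero invariant cubic, and with $r_i=\sum_jw_{ij}^2$ the invariant quartics are spanned by
\[\sum w_{ij}^4,\qquad\sum r_i^2,\qquad\sum w_{ij}^2(W^2)_{ij},\qquad\tr W^4,\qquad\|W\|^4.\]
\end{lemma}
\begin{proof}
Orbit sums of monomials span the invariants. By inclusion--exclusion over coincidences of indices, so do the sums $\sum\prod_{(a,b)\in\Gamma}w_{i_ai_b}$, where $\Gamma$ is a directed multigraph without isolated vertices and each index runs freely over $[d]$. On $\fx$ and $\fy$, orientation matters only up to sign, and a loop or a vertex of degree one makes the sum vanish.

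With three edges there remain the triple edge and the triangle. Both sums vanish on $\fx$ by skew-symmetry. With four edges there remain the quadruple edge, two adjacent double edges, the triangle with a doubled side, the square, and two disjoint double edges.
\end{proof}

Thus $p=3$ for $\fx$, and $p=2$ for the other three types. On $\fx$ and $\fy$ put $\varphi_0=\frac1{p+1}\sum_{i<j}w_{ij}^{p+1}$, so that $\nabla\varphi_0(w)=(I-Q)(w^{\circ p})$.

\subsection{Determinacy and classification}
We use three $S_d$-sets:
\begin{itemize}
\item $\mathcal P_d$, the nonempty proper subsets of $[d]$;
\item $\mathcal E_d$, the graphs with all degrees even that are neither empty nor complete;
\item $\mathcal O_d$, the nonempty oriented graphs in which the in- and out-degree of each vertex are congruent modulo $3$.
\end{itemize}

\begin{prop}\label{prop:sat}
\leavevmode
\begin{enumerate}
\item A cubic on $\ft$ has two directions. The directions of a nonzero invariant cubic on $\fs$ form an $S_d$-set isomorphic to $\mathcal P_d$. In both cases the form is saturated and all complex directions are real.
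\item If $d$ is odd, a nonzero multiple of $\varphi_0$ is saturated on $\fy$, with complex directions $\mathcal E_d$.
\item If $3\nmid d$, then $\varphi_0$ is saturated on $\fx$, with complex directions $\mathcal O_d$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) The case of $\ft$ is immediate, and that of $\fs$ is classical \cite{FR}. To see it here, note that the invariant cubics on $\fs$ are the multiples of $\sum x_i^3$, and use Corollary~\ref{cor:lift} with $Y=\RR^d$. The solutions $y\in\{0,1\}^d$ are real, and rescaling a form affects neither its directions nor their nondegeneracy.

(2) Let $Y=\fy\oplus\RR\one$, the subspace of $\mathbb S$ where all $s_i$ are equal. With $\bar s=\frac1d\sum s_k$, its projection is
\[(Pw)_{ij}=w_{ij}-\frac{s_i+s_j-2\bar s}{d-2}.\]
The denominators are odd. The row sums of $Pw$ all equal $\bar s$, and $\bar s=0$ modulo $2$. So over $\FF_2$ we have $Pw=w$ exactly when all $s_i$ vanish. Apply Corollary~\ref{cor:lift}.

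(3) By \eqref{Q}, $P=I-Q$ has denominator $d$. Over $\FF_3$ we again have $Pw=w$ exactly when all $s_i$ vanish. Represent $\FF_3$ by $\{0,\pm1\}$ and apply Corollary~\ref{cor:lift}.
\end{proof}

\begin{thm}[Classification]\label{thm:class}
Let $d\ge5$ be prime to $6$. A generic germ $f$ is $4$-determined, and near the origin $\mho(f)$ is a finite union of smooth arcs. The complex directions of $f$ form an $S_d$-set isomorphic to
\[\mathcal X_d=\{\text{four fixed points}\}\sqcup\mathcal P_d\sqcup\mathcal P_d\sqcup\mathcal P_d\sqcup\mathcal E_d\sqcup\mathcal O_d.\]
The arcs correspond equivariantly to the complex directions proportional to real vectors. In particular, $\nu_H(f)$ is at most the number of points of $\mathcal X_d$ with stabilizer $H$, and
\[\nu(f)\le|\mathcal X_d|=3^{\binom{d-1}2}+2^{\binom{d-1}2}+3\cdot2^d-5.\]
\end{thm}
\begin{proof}
By Proposition~\ref{prop:sat} and Lemmas~\ref{lem:sat} and~\ref{lem:split}, a generic germ is split and its seven leading forms are saturated, with the stated complex directions. All its directions are then nondegenerate, and Lemmas~\ref{lem:red} and~\ref{lem:real} apply. The count uses $\dim\fx=\dim\fy+1=\binom{d-1}2$.
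\end{proof}

For example, when $d=5$ the set $\mathcal E_5$ consists of $10$ triangles, $15$ squares, their $25$ complements, and $12$ pentagons. The total is $62=2^6-2$, as required by $\dim\fy=5$.

\subsection{Large isotropy groups}
For sparse graphs, the $p$-adic contraction has a real counterpart.

\begin{lemma}\label{lem:sparse}
Let $d\ge100$, and let $z$ be a graph (for $E=\fy$) or an oriented graph (for $E=\fx$) with at most $d/100$ edges at each vertex. There is a real $w(z)\in E$, depending equivariantly on $z$, such that
\[\nabla\varphi_0(w)=w,\qquad\|w-z\|_\infty\le0.07,\]
and $\nabla^2\varphi_0(w)-I$ is invertible on $E$. In particular, $w(z)$ and $z$ have the same isotropy.
\end{lemma}
\begin{proof}
Let $a$ be a root of $t^p-t$. On $[a-0.07,a+0.07]$ this polynomial is monotone, and its range contains $[-\frac1{16},\frac1{16}]$. Let $\psi_a$ be the inverse on the latter interval. With $t=\psi_a(h)$ we have $t^p=t+h$ and $(\psi_a^p)'(h)=pt^{p-1}/(pt^{p-1}-1)$. Hence
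\[|\psi_0^p|\le0.005,\quad|(\psi_0^p)'|\le0.17,\qquad|\psi_a^p|\le1.2,\quad|(\psi_a^p)'|\le2.2\quad(a\ne0).\]
For $d\ge100$, formula \eqref{Q} gives $\|Qy\|_\infty\le\frac{3.1}d\max_i\sum_j|y_{ij}|$.

On the cube $\|h\|_\infty\le\frac1{16}$ in $\mathbb S$ or $\mathbb A$, put $\Psi(h)_{ij}=\psi_{z_{ij}}(h_{ij})$ and $T(h)=Q(\Psi(h)^{\circ p})$. In the supremum norm,
\[\|T(h)\|\le3.1(0.005+0.012)<\tfrac1{16},\qquad\|T'(h)\|\le3.1(0.17+0.022)<1.\]
So $T$ has a unique fixed point $h$, which is equivariant in $z$. The point $w=\Psi(h)$ satisfies $w^{\circ p}-w=Q(w^{\circ p})$. That is, $w\in E$ and $\nabla\varphi_0(w)=w$. Rounding $w$ recovers $z$.

Let $D$ be entrywise multiplication by $pw^{\circ(p-1)}$, and suppose $(I-Q)D\xi=\xi$. Then $\zeta=(D-I)\xi$ satisfies
\[\zeta=QD(D-I)^{-1}\zeta=T'(h)\zeta.\]
Thus $\zeta=0$, and so $\xi=0$.
\end{proof}

Let $\mathcal X_{d,m}$ be the list consisting of four fixed points, six copies of each nonempty subset of $[m]$, two copies of each nonempty graph with edges in $[m]$, and one copy of each nonempty oriented graph with edges in $[m]$. Let $n_H$ be the number of its members whose stabilizer in $S_d$ is $H$.

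\begin{thm}[Large admissible groups]\label{thm:large}
Let $m\ge2$ and $d\ge100m$. Generically, $\nu_H(f)\le n_H$ for every $H\supseteq S_{d-m}$. On a nonempty open set, equality holds for all these $H$ at once. In particular, $H\supseteq S_{d-m}$ is admissible if and only if $n_H>0$.
\end{thm}
\begin{proof}
Put $L=S_{d-m}$ and $n=\binom m2$. Counting orbits gives $\dim\mathbb S^L=n+m+1$, $\dim\mathbb A^L=n+m$ and $\dim\fs^L=m$. Therefore $\dim\fy^L=\dim\fx^L=n$.

Apply Lemma~\ref{lem:sparse} to every $z$ with edges in $[m]$. On $\fx^L$ this gives $3^n$ distinct simple real solutions of \eqref{sys}. On $\fy^L$ it gives $2^n-1$ nonzero solutions of $\nabla\varphi_0(w)=w$, no two of which can be proportional. By Lemma~\ref{lem:real}, the directions $\pm w/\|w\|$ and the two solutions with $x=0$ give $2^{n+1}$ simple real solutions of \eqref{sys}. So $\varphi_0$ is $L$-saturated on both spaces, and its complex directions there have the isotropy groups of the oriented graphs and graphs in $\mathcal X_{d,m}$.

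The members of $\mathcal P_d$ fixed by $L$ are the nonempty subsets of $[m]$ and their complements. By Proposition~\ref{prop:sat}(1), the five remaining eigenspaces therefore account for the rest of the list.

By Lemmas~\ref{lem:sat} and~\ref{lem:split}, a generic germ has $L$-saturated leading forms and exactly $n_H$ complex directions with isotropy $H$. Lemmas~\ref{lem:red} and~\ref{lem:real} give $\nu_H(f)\le n_H$. If the leading forms on $\fx$ and $\fy$ are close to $\varphi_0$, all the real directions found above persist, and equality holds.
\end{proof}

\subsection{The number of arcs}
An oriented graph lies in $\fx$ exactly when it is \emph{balanced}, meaning that in- and out-degree agree at each vertex.

\begin{lemma}\label{lem:bal}
A nonempty balanced oriented graph $z$ satisfies $\nabla\varphi_0(z)=z$. The direction $z/\|z\|$ is nondegenerate if $2d/3$ is not an eigenvalue of the Laplacian $\Lambda$ of the underlying graph.
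\end{lemma}
\begin{proof}
The first claim holds because $z^{\circ3}=z$. Let $\xi\in\fx$ lie in the kernel of $\nabla^2\varphi_0(z)-I$. Then $(3z_{ij}^2-1)\xi_{ij}=v_i-v_j$ for some $v\perp\one$. Equivalently, $\xi_{ij}=(\frac32z_{ij}^2-1)(v_i-v_j)$. Summing over $j$ gives $\frac32\Lambda v=dv$, so $v=0$ and $\xi=0$.
\end{proof}

\begin{thm}[Number of arcs]\label{thm:count}
For every $d\ge4$, generically $\nu(f)\le14\cdot3^{\binom d2}$. On a nonempty open set, $\nu(f)\ge3^{\binom d2-O(d^{9/5})}$.
\end{thm}
\begin{proof}
\emph{Upper bound.} Fix the Hessian $A$ of a split germ, and an eigenspace $E$ with eigenvalue $\eta_0$. Some sum $Y\supseteq E$ of eigenspaces is equivariantly isometric to $\mathbb S$ or $\mathbb A$. Let $w$ be the coordinates of the $Y$-component of $x$, and consider
\[f(x)=\tfrac12\ip{Ax,x}+\tfrac14\sum_{i<j}w_{ij}^4.\]
The map $\nabla f-\eta_0I$ is the direct sum of an invertible linear map on $Y^\perp$ and the map $w\mapsto w^{\circ3}+(A-\eta_0)w$. The latter has no zeros at infinity, so $\mu(\nabla f-\eta_0I)\le3^N$ by (B). By (M), this inequality holds for a dense set of germs with Hessian $A$. It is an open condition on split germs, since $\eta_0$ varies continuously. Generically it thus holds at all seven eigenvalues.

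Along a tangency arc the multiplier is continuous and its distance to the spectrum of $A$ tends to zero. It therefore tends to an eigenvalue $\eta_0$. It differs from $\eta_0$ for small $t>0$, because the origin is an isolated zero of $\nabla f-\eta_0I$. Hence it takes all values close enough to $\eta_0$ on one side. By (M), at most $3^N$ disjoint arcs do so for each eigenvalue and each side.

\emph{Lower bound.} Let $d$ be large, $r=\lceil d^{4/5}\rceil$ and $m=d-r$. Choose a uniformly random oriented graph on $[m]$. Each edge is present with probability $2/3$, so the expected Laplacian has norm $2m/3$. By Hoeffding's inequality, with probability $1-o(1)$ all $|s_i|$ and all deviations of the degrees from their mean are at most $d^{0.55}$. With probability $1-o(1)$ the centered adjacency matrix has norm $O(\sqrt d)$ \cite{FK}. So at least $\frac123^{\binom m2}$ choices have all $|s_i|\le d^{0.55}$ and $\|\Lambda\|\le2m/3+O(d^{0.55})$.

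We balance each of these using the remaining $r$ vertices. Put $|s_i|$ entries equal to $-\operatorname{sign}s_i$ in row $i$ and the last $r$ columns, and extend skew-symmetrically. Going through the rows in order, distribute the positive entries cyclically over these columns. Do the same with the negative entries, starting from the same column. Since $\sum s_i=0$, every new column sums to zero.

The added graph has degrees $O(d^{3/4})$, so the resulting balanced graph has
\[\|\Lambda\|\le2m/3+O(d^{3/4})<2d/3.\]
By Lemma~\ref{lem:bal}, $\varphi_0$ has at least $\frac123^{\binom m2}$ nondegenerate directions on $\fx$. They persist under perturbation, and Lemmas~\ref{lem:split} and~\ref{lem:red}(1) finish the proof.
\end{proof}

\subsection{Forced isotropy groups}
To pass from an open set to a generic one, we look for vectors that are directions of all invariant quartics on $\fx$ at once.

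Call a $k\times b$ matrix $B$ with entries $\pm1$ an \emph{array} if $BB^\top=bI$ and $B\one=0$. These are the binary orthogonal arrays of strength two. Concatenations and signed row permutations of arrays are arrays. If $2k+b\in\{d-1,d\}$, define the balanced oriented graph
\[z(B)=\begin{pmatrix}0&C\\-C^\top&0\end{pmatrix},\qquad C=\begin{pmatrix}B\\-B\end{pmatrix},\]
with an isolated vertex added if necessary.

\begin{lemma}\label{lem:array}
Let $B$ be an array with $2k+b\in\{d-1,d\}$ and $b>2d/3$. Then $z(B)/\|z(B)\|$ is a direction of every invariant quartic on $\fx$. For an open dense set of quartics it is nondegenerate and has $\lambda\ne0$. If the columns of $B$ are distinct, its isotropy group is naturally isomorphic to the group of signed permutations of $\RR^k$ preserving the set of columns.
\end{lemma}
\begin{proof}
Let $W=z(B)$. The gradients on $\mathbb A$ of the quartics in Lemma~\ref{lem:inv} are linear combinations of
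\[W^{\circ3},\quad\big((r_i+r_j)w_{ij}\big),\quad W\circ W^2,\quad W^{\circ2}W+WW^{\circ2},\quad W^3,\quad\|W\|^2W.\]
The first two equal $W$ and $(2k+b)W$. The third vanishes because the graph is bipartite. The fourth vanishes because the nonzero blocks of $W^{\circ2}$ are constant and $C$ has zero row and column sums. The fifth is $-2bW$, because $CC^\top C=2bC$. This proves the first claim.

The Laplacian of the underlying graph has eigenvalues $0$, $2k$, $b$ and $2k+b$, none of which is $2d/3$. By Lemma~\ref{lem:bal}, the product of $\lambda$ and the determinant expressing nondegeneracy is nonzero at $\varphi_0$. This product is a polynomial in the quartic, which proves the second claim.

An automorphism of $W$ preserves both sides of the bipartition, since $2k\ne b$. It also preserves the pairs of opposite rows of $C$. It therefore induces a signed permutation preserving the set of columns of $B$. When the columns are distinct, each such signed permutation comes from exactly one automorphism.
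\end{proof}

Let $h(\ell,b)$ be the number of $\ell\times b$ sign matrices with orthogonal rows. Asymptotic formulas are known when $b$ is at least of order $\ell^3$ \cite{dLL,Dav}. We need $b$ almost linear in $\ell$, but only a crude bound, and a variant of Sylvester's doubling supplies it. Logarithms are to base $2$ from here on.

\begin{lemma}\label{lem:had}
If $\ell$ is a power of two and $b_0\ge\log^2(b_0\ell)$ is a positive integer, then $\log h(\ell,b_0\ell)\ge\frac34b_0\ell^2$.
\end{lemma}
\begin{proof}
Let $X,Y,X',Y'$ be $k\times b$ sign matrices, each with orthogonal rows. If $XY^\top=X'Y'^\top$, then $\big(\begin{smallmatrix}X&X'\\Y&-Y'\end{smallmatrix}\big)$ has orthogonal rows. The product $XY^\top$ takes at most $(b+1)^{k^2}$ values, so by Cauchy--Schwarz
\[h(2k,2b)\ge h(k,b)^4(b+1)^{-k^2}.\]
Put $\delta_k=1-\log h(k,b_0k)/(b_0k^2)$. Then $\delta_1=0$ and $\delta_{2k}\le\delta_k+\log(b_0k+1)/(4b_0)$. After $\log\ell$ steps we get $\delta_\ell\le\frac14$.
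\end{proof}

The next theorem is in the spirit of Mendelsohn's realization of all finite groups by strongly regular graphs \cite{Men}. Our construction is different, since we need every large $d$ and many examples.

\begin{thm}[Every finite group is forced]\label{thm:forced}
Let $K$ be a finite group of order $\kappa$. For all sufficiently large $d$ there is a subgroup $H\le S_d$ isomorphic to $K$ such that generically
\[\log\nu_H(f)\ge\Big(\frac d{16\kappa\log d}\Big)^2.\]
The arcs may be taken tangent to $\fx$, with multipliers $\eta_0+\lambda t^2+O(t^3)$ and $\lambda\neq0$.
\end{thm}
\begin{proof}
We assemble arrays from one large block, which provides many choices, and small blocks, which fix the size and remove unwanted symmetry.

\emph{Step 1: sizes.} Choose powers of two $b_0$ and $b_1$ with
\[\log^2d\le b_0<2\log^2d,\qquad\frac d{8\kappa}<b_1\le\frac d{4\kappa}.\]
Put $\ell=b_1/b_0$, $q=4\ell$ and $m=\lceil\log^{3/2}d\rceil$. Since $mq=o(d)$, there is an integer $a\ge0$ with
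\[\rho:=(d-5\ell)/\kappa-2b_1-(2m+a)q\in[q,2q).\]
There is a Hadamard matrix of order $q'$ whenever $q'-1$ is a prime congruent to $3$ modulo $4$ \cite{Pal}. By the prime number theorem for progressions, we can choose such a $q'\in[\rho,\rho+\ell/\kappa]$. Set
\[b=\kappa\big(2b_1+(2m+a)q+q'\big),\qquad k=\lfloor(d-b)/2\rfloor.\]
Then $d-5\ell\le b\le d-4\ell$. Hence $2\ell\le k\le5\ell/2$, $b>2d/3$ and $2k+b\in\{d-1,d\}$. Let $K$ permute $[k]$ with $\lfloor k/\kappa\rfloor$ regular orbits, fixing the remaining points.

\emph{Step 2: blocks.} Let $X$ be any $\ell\times b_1$ sign matrix with orthogonal rows. Let the rows of $S$ be $k-\ell$ distinct nontrivial characters of $\FF_2^{\log b_1}$, including a basis and the product of two basis elements. The \emph{large block}
\[\begin{pmatrix}X&-X\\S&S\end{pmatrix}\]
is an array. Its columns are distinct. No two are opposite, because three of its rows have product $\one$.

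A \emph{small block} of order $n\in\{q,q'\}$ is obtained from a Hadamard matrix of order $n$ with first row and column $\one$, by sampling $k$ of the other rows in random order without replacement. It is an array with first column $\one$. The product of two distinct columns of the Hadamard matrix has $n/2$ entries of each sign. Looking only at the first $\ell$ samples, the product of two given distinct columns of the block equals a given vector with probability at most
\begin{equation}\label{small}
\Big(\frac{n/2}{n-\ell}\Big)^\ell\le(2/3)^\ell.
\end{equation}

\emph{Step 3: a rigid set.} For $j\in[m]$, choose $v_j\in\{\pm1\}^k$ independently and uniformly with exactly $\lfloor k/20\rfloor-j$ negative entries. With probability $1-k^2e^{-\Omega(m)}$, all coordinates of $\sum v_j$ are positive and any two coordinates are distinguished by some $v_j$. Fix such a set $U=\{v_1,\dots,v_m\}$.

A signed permutation preserving $U$ fixes $\sum v_j$, so it has no sign changes. It then fixes each $v_j$, since these have different numbers of negative entries. It is therefore the identity.

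\emph{Step 4: the array.} All random choices below are independent. Choose a uniform $\epsilon\in\{\pm1\}^k$ and put $U^*=\epsilon\circ U$. For each of the $2m$ vectors $x\in\pm U^*$, take a small block of order $q$ and multiply it on the left by $\diag(x)$. Call these blocks \emph{marked}. Also take the large block, $a$ small blocks of order $q$, and one of order $q'$. Multiply each of these on the left by its own uniform diagonal sign matrix.

Let $B_0$ be the concatenation of all the blocks, with the large one first. Let $B=(gB_0)_{g\in K}$, with the identity first. This is a $k\times b$ array. We claim that with probability $1-o(1)$:
\begin{enumerate}
\item[(i)] no two columns of $B$ agree up to sign, except for the pairs of first columns $gx$ and $-gx$ of marked blocks, with $g\in K$ and $x\in U^*$;
\item[(ii)] $|\ip{g\epsilon,\epsilon}|\le k/10$ for all $g\neq1$.
\end{enumerate}
The inner product in (ii) has mean less than $\kappa$ and variance at most $2k$, so Chebyshev's inequality applies.

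For (i), write two columns as $g(\sigma\circ y)$ and $g'(\sigma'\circ y')$. Here $\sigma$ and $\sigma'$ are the uniform sign vectors of their blocks, equal to $\epsilon$ for marked blocks, and $y,y'$ are independent of them. Suppose first that $\sigma$ and $\sigma'$ are different random variables, or that $g\ne g'$. Then $g\sigma\circ g'\sigma'$ is uniform on a set of size at least $2^{(k-\kappa)/2}$, because a nonidentity element of $K$ has at most $(k+\kappa)/2$ cycles. Agreement up to sign thus has probability $e^{-\Omega(\ell)}$.

In the remaining case, agreement means $y=\pm y'$. This is impossible within the large block. By \eqref{small} it has probability at most $2(2/3)^\ell$ within a small block. The same bound holds between two marked blocks, by conditioning on one of them, unless both columns are first columns. Two first columns give just the stated exceptions. A union bound over fewer than $d^2$ pairs proves the claim. For each $X$, fix an outcome satisfying (i) and (ii).

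\emph{Step 5: the isotropy group.} The group $K$ preserves the set of columns of $B$. Let $\pi$ be any signed permutation preserving this set. By (i), the columns whose negatives are also columns form the union of the $2\kappa$ sets $\pm gU^*$, so $\pi$ preserves this union.

Each vector of $\pm gU^*$ differs from $\pm g\epsilon$ in at most $k/20$ places. Inner products are therefore at least $0.8k$ within one of these sets and, by (ii), at most $0.3k$ between different sets. So $\pi U^*=\pm gU^*$ for some $g$, and Step~3 gives $\pi=\pm g$. By (i), $-I$ does not preserve the set of columns, so $\pi\in K$.

By Lemma~\ref{lem:array}, the isotropy group $H$ of $z(B)$ is isomorphic to $K$. It acts on the rows as in Step~1 and permutes the copies $gB_0$ by left translation, so $H$ does not depend on $X$.

\emph{Step 6: counting.} The matrix $B$ determines $X$ up to the signs of its rows. By Lemma~\ref{lem:had} we obtain at least $2^{3\ell b_1/4-\ell}\ge2^{\ell b_1/2}$ distinct vectors $z(B)$, all of the same norm. Moreover,
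\[\frac{\ell b_1}2=\frac{b_1^2}{2b_0}\ge\Big(\frac d{16\kappa\log d}\Big)^2.\]
By Lemma~\ref{lem:array}, for an open dense set of quartics all these finitely many vectors give nondegenerate directions with $\lambda\neq0$. Lemmas~\ref{lem:split} and~\ref{lem:red}(1) complete the proof.
\end{proof}

\end{document}
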